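# Iterative Model-Fitting and Local Controller Optimization: Planning on the Posterior Average Matches Optimal Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A common loop in model-based reinforcement learning (RL) fits a model to all data, optimizes the controller locally on the model, and runs it with a small perturbation. We show that this loop converges as fast as optimal gradient methods, however large the model class is, if the model is the posterior expected cost and the optimizer is warm-started and ignores negligible slopes. We assume that the system is drawn from the prior, and that each experiment contains enough information for a gradient estimate, which the loop never computes. With no momentum or limit on the length of its moves, the loop attains the optimal rates for finding stationary points of Lipschitz, smooth and second-order smooth costs, and the variance-reduced rate under mean-squared smoothness. For convex costs and exact gradient information, it attains the exact minimax constants. For any finite class, a suitable random choice of prior makes the bounds hold for each fixed system, up to an arbitrarily small slack. The bounds count experiments, not computation.

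## 1. Introduction

Wüthrich & Schölkopf (2018) asked when the alternation of model fitting and local controller optimization converges, and how its components should be designed. They proved convergence for a deterministic system in a known finite class $H$. Their bound grows linearly with $|H|$ and depends on the smallest probability of exposing a false hypothesis. They left open stochastic systems and classes which miss the true dynamics.

Enlarging the class is the obvious remedy for a wrong model, but known guarantees deteriorate as the class grows. Model-free methods pay no such price, and their optimal rates are well understood. Can the loop match these rates?

It can, if it plans on the posterior average instead of a single hypothesis. The following orders hold for every prior, when the system is drawn from that prior. Here $\tau$ is the target gradient norm, $\sigma^2$ bounds the error of a gradient estimate contained in the data, and $K$ is the number of experiments.

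| True cost | Exact gradient information | Noisy, unbiased information |
|---|---|---|
| Lipschitz, stationarity at radius $r$ | $K\sim r^{-1}\tau^{-3}$ | $K\sim r^{-1}\tau^{-3}$ |
| Lipschitz gradient | $K\sim\tau^{-2}$ | $K\sim\tau^{-4}$ |
| Lipschitz gradient and Hessian | $K\sim\tau^{-7/4}$ | $K\sim\tau^{-7/2}$ |
| Mean-squared smooth estimates | | $K\sim\tau^{-3}$ |
| Convex and Lipschitz | error $K^{-1/2}$, exact constant | error $K^{-1/2}$ |
| Convex, Lipschitz gradient | error $K^{-2}$, exact constant | error $K^{-2}+\sigma K^{-1/2}$ |

Each entry is the optimal rate in the corresponding high-dimensional oracle model. Most are usually obtained through momentum, variance reduction or online learning. Here they all come from one myopic rule, and none depends on the model class.

The reason is that the loop only executes controllers at which it expects the gradient to vanish. The true gradients therefore form, nearly, a martingale difference sequence. In particular they are nearly orthogonal, as in the conjugate gradient method. Moreover, predicted improvements are correct on average, so the controller cannot travel far.

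We also bound the time to reach an approximate local optimum of an arbitrary stochastic system with bounded cost, and we treat systems which the class only approximates.

## 2. Related Work

The closest result in model-based RL is that of Dong et al. (2021). They find approximate second-order stationary points for deterministic dynamics, with a bound of order $\tau^{-8}$ that grows with the sequential Rademacher complexity of the class. Luo et al. (2019) use trust regions and pay for the number of model parameters. Pfrommer et al. (2023) obtain polynomial bounds with learned linearizations. Without perturbations, greedy learning can fail (Slivkins et al., 2025).

Minimizing the posterior expected cost is the idea that PILCO approximates (Deisenroth & Rasmussen, 2011). For Gaussian process objectives, Wu et al. (2023) prove a noisy rate of about $\tau^{-6}$, using prescribed gradient steps and growing batches. Benning & Döring (2024) derive step sizes by minimizing a conditional expectation. That the minimum of a posterior mean is a supermartingale is a standard tool (Bect et al., 2019). We know of no earlier result showing that this loop accelerates for every prior.

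The matching lower bounds, which our proofs do not use, are as follows:

- $\tau^{-2}$: Carmon et al. (2020).
- $\tau^{-4}$ and $\tau^{-3}$: Arjevani et al. (2023).
- $\tau^{-7/2}$: Arjevani et al. (2020).
- $\tau^{-7/4}$: Zhou (2026) and Zhang et al. (2026).
- $r^{-1}\tau^{-3}$: Cutkosky et al. (2023) and Kornowski (2026).
- Convex costs: Drori & Teboulle (2016) and Drori (2017) give the exact values for deterministic methods; see Lan (2012) for the noisy case.

We borrow several ideas. Averaging gradients over blocks is from Cutkosky et al. (2023). Our use of it is a Bayesian counterpart of their reduction to online learning, in the spirit of Abernethy et al. (2009). The nested reference points in part (d) of Theorem 4.1 follow Zhou et al. (2018). The convex proof transfers to random gradients the orthogonality argument of Drori & Taylor (2020), with the weights of Kim & Fessler (2016). We also use the truncation of Catoni (2012), and the usual passage from Bayesian to worst-case bounds (e.g. Bubeck et al., 2015).

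## 3. Problem Statement

A system $h$ assigns to each controller $\theta\in\mathbb R^d$ a distribution over trajectories. It may be stochastic or partially observed. An *experiment* at $\theta$ runs one or more randomly perturbed copies of $\theta$. It returns data $D\sim P_{h,\theta}$, consisting of the perturbations and the trajectories, drawn afresh each time. The objective $J_h(\theta)$ is the expected cost of $\theta$, or of its perturbed version.

The model class $H$ is a standard Borel space with a prior $\Pi$, and all maps are measurable. Throughout, each $J_h$ is nonnegative and continuously differentiable, with $J_h(\theta_0)\le\Delta$ at the initial controller $\theta_0$. The gradients are bounded on bounded sets, uniformly in $h$.

**Information in an experiment.** We use one of two conditions, required for all $h\in H$ and all $\theta$.

- **(E)** There is a function $g$ of $(\theta,D)$ with $\|\mathbb Eg-\nabla J_h(\theta)\|\le b$ and $\mathbb E\|g-\nabla J_h(\theta)\|^2\le\sigma^2$.
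- **(E′)** The data determine unbiased estimates $g(\theta')$ of $\nabla J_h(\theta')$, of variance at most $\sigma^2$, for all $\theta'$ within distance $\sigma/L$ of $\theta$. On this ball, $\mathbb E\|g(\theta')-g(\theta'')\|^2\le L^2\|\theta'-\theta''\|^2$.

Condition (E′) implies (E) with $b=0$, and that $\nabla J_h$ is $L$-Lipschitz. A stochastic gradient oracle is one kind of experiment. Corollary 4.5 verifies the conditions for rollouts.

**The local optimizer.** Given a model cost $\mu$ and a starting point $\theta$, the optimizer returns $\theta'=\mathrm{loc\_opt}_\tau(\mu,\theta)$ with
$$\mu(\theta')\le\mu(\theta)-\tfrac\tau2\|\theta'-\theta\|,\qquad \|\nabla\mu(\theta')\|\le\tau. \tag{1}$$
When the costs have $L$-Lipschitz gradients, Theorem 4.1(b)–(d) also requires
$$\mu(\theta')\le\mu(\theta)-\frac{\|\nabla\mu(\theta)\|^2-\tau^2}{2L}. \tag{2}$$

Gradient descent with step $1/L$, stopped once $\|\nabla\mu\|\le\tau$, satisfies both. Indeed, each step has length $\|\nabla\mu\|/L$ and gains at least $\|\nabla\mu\|^2/(2L)$. Without smoothness, any minimizer of $\mu(\cdot)+\tau\|\cdot-\theta\|$ satisfies (1) when $\tau>0$.

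For nonsmooth costs, $\|\nabla J(\theta)\|_s$ denotes the smallest norm in the convex hull of the gradients within distance $s$ of $\theta$. This is the usual Goldstein measure of stationarity.

## 4. Algorithm

> **Algorithm 1**
>
> **input:** $(\Pi,\theta_0,\mathrm{loc\_opt}_\tau,K)$
>
> **for** $k=1$ **to** $K$ **do**
>
> $\quad\mu_k\leftarrow$ posterior mean of $J_h(\cdot)$ given $D_1,\dots,D_{k-1}$
>
> $\quad\theta_k\leftarrow\mathrm{loc\_opt}_\tau(\mu_k,\theta_{k-1})$
>
> $\quad D_k\leftarrow$ experiment at $\theta_k$ on the true system $f$
>
> **end for**

To report a controller, fix a radius $r>0$ and cut the rounds into *blocks*. The first controller of a block is its *anchor*. A new block starts whenever $\theta_k$ is farther than $r$ from the current anchor.

Let $\kappa$ be uniform on $\{1,\dots,K\}$, and let $\bar\theta$ be the mean controller of the block containing $\kappa$. The blocks have no influence on the loop. Put
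$$B=1+\frac{2\Delta}{\tau r}.$$

**Theorem 4.1.** *Let $\Pi$ be any prior and $f\sim\Pi$. Let $\tau>0$, and assume (E) and (1). In (b)–(d), assume also (2). The regularity conditions are required of every $h\in H$.*

*(a) If $\|\nabla J_h\|\le G$ and $K\ge B(G+2\sigma)^2/\tau^2$, then*
$$\mathbb E\|\nabla J_f(\bar\theta)\|_{2r}\le2\tau+2b.$$

*(b) If $\nabla J_h$ is $L$-Lipschitz, $r=\tau/L$ and $K\ge B(1+3\sigma/\tau)^2$, then*
$$\mathbb E\|\nabla J_f(\bar\theta)\|\le4\tau+2b.$$

*(c) The bound in (b) also holds if $\nabla J_h$ is $L$-Lipschitz, $\nabla^2J_h$ is $\rho$-Lipschitz, $r=\sqrt{\tau/\rho}$, and*
$$K\ge\max\left\{B(1+3\sigma/\tau)^2,\ \sqrt{2L\Delta B}/\tau\right\}.$$

*(d) If (E′) holds, $\tau\le\sigma$, $r=\sigma/L$ and $K\ge B\sigma^2/\tau^2$, then*
$$\mathbb E\|\nabla J_f(\theta_\kappa)\|\le121\,\tau.$$

For small $\tau$, the required numbers of experiments have the orders
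$$\frac{\Delta(G^2+\sigma^2)}{r\tau^3},\qquad \frac{L\Delta}{\tau^2}+\frac{L\Delta\sigma^2}{\tau^4},\qquad \frac{\Delta L^{1/2}\rho^{1/4}}{\tau^{7/4}}+\frac{\Delta\sigma^2\rho^{1/2}}{\tau^{7/2}},\qquad \frac{L\Delta\sigma}{\tau^3}.$$

*Proof.* Let $\mathcal F_k$ be generated by $D_1,\dots,D_{k-1}$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $f$. Both $\theta_k$ and the index of its block are $\mathcal F_k$-measurable. One further planning step defines $\theta_{K+1}$. Write
$$\nabla_k=\nabla J_f(\theta_k),\qquad a_k=\mathbb EJ_f(\theta_k),\qquad v_k=\mathbb E\|\nabla_k\|^2,\qquad \Gamma^2=\frac1K\sum_{k=1}^Kv_k,$$
and let $g_k$ be the gradient estimate of round $k$.

**The loop travels a short distance**

Both $\theta_{k-1}$ and $\theta_k$ are $\mathcal F_k$-measurable. Hence $\mathbb E\mu_k(\theta_{k-1})=a_{k-1}$ and $\mathbb E\mu_k(\theta_k)=a_k$, and (1) gives
$$\tfrac\tau2\,\mathbb E\|\theta_k-\theta_{k-1}\|\le a_{k-1}-a_k. \tag{3}$$
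Summing, the expected length of the path is at most $2\Delta/\tau$. Consecutive anchors are more than $r$ apart, so
$$\mathbb E[\text{number of blocks}]\le B. \tag{4}$$

**Gradients cancel within a block**

Differentiating under the conditional expectation and using (1),
$$\|\mathbb E[\nabla_k\mid\mathcal F_k]\|=\|\nabla\mu_k(\theta_k)\|\le\tau. \tag{5}$$
Define martingale differences for the two filtrations,
$$\xi_k=g_k-\mathbb E[g_k\mid\mathcal F_k],\qquad \zeta_k=g_k-\mathbb E[g_k\mid\mathcal G_k].$$
By (E) and (5),
$$\|\nabla_k-(\xi_k-\zeta_k)\|\le\|\nabla_k-\mathbb E[g_k\mid\mathcal G_k]\|+\|\mathbb E[g_k\mid\mathcal F_k]\|\le\tau+2b.$$
Also $\mathbb E\|\zeta_k\|^2\le\sigma^2$ and $\mathbb E\|\xi_k\|^2\le\mathbb E\|g_k\|^2\le(\sqrt{v_k}+\sigma)^2$.

Let $M_i$ be the sum of the $\xi_k$ over block $i$. Membership of a block is known before $\xi_k$ is drawn, so orthogonality gives
$$\sum_i\mathbb E\|M_i\|^2=\sum_k\mathbb E\|\xi_k\|^2\le K(\Gamma+\sigma)^2.$$
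By Cauchy–Schwarz and (4), $\mathbb E\sum_i\|M_i\|\le(\Gamma+\sigma)\sqrt{BK}$. The same argument for $\zeta_k$ gives $\sigma\sqrt{BK}$.

Let $\bar\nabla$ be the mean of the $\nabla_k$ over the block containing $\kappa$. A block is selected with probability equal to its length divided by $K$. Therefore
$$\mathbb E\|\bar\nabla\|\le\tau+2b+(\Gamma+2\sigma)\sqrt{B/K}. \tag{6}$$

For (a), we have $\Gamma\le G$, and every controller of the block is within $2r$ of $\bar\theta$. So (a) follows from (6).

**Smooth costs have small gradients on average**

Suppose the gradients are $L$-Lipschitz. Then $v_k\le2La_k<\infty$, since $J_h\ge0$.

The vector $\nabla\mu_{k+1}(\theta_k)=\mathbb E[\nabla_k\mid\mathcal F_{k+1}]$ is the best mean-square predictor of $\nabla_k$ from $\mathcal F_{k+1}$. In particular, it is at least as good as $g_k$. Together with (2), this gives
$$v_k\le\sigma^2+\mathbb E\|\nabla\mu_{k+1}(\theta_k)\|^2\le\sigma^2+\tau^2+2L(a_k-a_{k+1}). \tag{7}$$
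Summing over $k$,
$$\Gamma\le\sigma+\tau+\sqrt{2L\Delta/K}. \tag{8}$$
Substituting into (6),
$$\mathbb E\|\bar\nabla\|\le\tau+2b+(\tau+3\sigma)\sqrt{B/K}+\sqrt{2L\Delta B}/K.$$
In (c), each of the last two terms is at most $\tau$. The same is true in (b), where $2L\Delta\le B\tau^2$.

The mean squared distance of a block from $\bar\theta$ is at most that from its anchor, hence at most $r^2$. In (b) this gives $\|\nabla J_f(\bar\theta)-\bar\nabla\|\le Lr=\tau$. In (c), expand $\nabla J_f$ about $\bar\theta$. The linear terms average to zero, so the difference is at most $\rho r^2/2\le\tau$. This proves (b) and (c).

**The posterior is as good as a variance-reduced estimate**

For any $\mathcal F_k$-measurable vector $p_k$, Jensen's inequality and (5) give
$$\mathbb E\|\nabla_k\|\le\tau+2\,\mathbb E\|\nabla_k-p_k\|. \tag{9}$$
It remains to exhibit a good predictor $p_k$.

We first bound the error of running means. Cut the rounds into intervals at predictable times, with at most $B'$ intervals in expectation. Take martingale differences with conditional second moments at most $c^2$. At round $k$, let $S_k$ be the mean of the earlier differences in the same interval, with $S_k=0$ if there are none. We claim that
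$$\frac1K\sum_k\mathbb E\|S_k\|\le4c\sqrt{B'/K}. \tag{10}$$

Fix $n\ge1$. Let $M_{i,n}$ be the sum of the first $n$ differences in interval $i$, or of all of them if it is shorter. Orthogonality gives $\sum_i\mathbb E\|M_{i,n}\|^2\le c^2\min(nB',K)$. The expected number of intervals longer than $n$ is at most $\min(B',K/n)$.

By Cauchy–Schwarz, the rounds with exactly $n$ predecessors in their interval contribute at most $c\min(B',K/n)/\sqrt n$ to the sum in (10). The claim follows from
$$\int_0^\infty\min(B',K/x)\,x^{-1/2}\,dx=4\sqrt{B'K}.$$

Now form blocks at each radius $r_j=2^{-j}r$, for $0\le j\le m=\lceil\log_2(\sigma/\tau)\rceil$. Let $\alpha^j$ be the current anchor at radius $r_j$. Up to an error of at most $Lr_m\le\tau$, the vector $\nabla_k$ equals
$$\nabla J_f(\alpha^0)+\sum_{j=1}^m\big[\nabla J_f(\alpha^j)-\nabla J_f(\alpha^{j-1})\big].$$
Each term is constant on the intervals during which its anchors do not change. Predict it by the mean of its estimates from (E′) over the earlier rounds of that interval, and by zero in the first round. Let $p_k$ be the sum of these predictions. The estimation errors are martingale differences for $(\mathcal G_k)$.

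For $j\ge1$, apply (10) with $c=3Lr_j=3\sigma2^{-j}$ and $B'=2^{j+1}B$. Each first round has error at most $c$, and there are at most $\min(B',K)\le\sqrt{B'K}$ of them in expectation. So term $j$ has average error at most $5c\sqrt{B'/K}$. These bounds sum to at most $52\sigma\sqrt{B/K}$.

For $j=0$, (10) gives $4\sigma\sqrt{B/K}$. In a first round the error is $\|\nabla_k\|$, and by Cauchy–Schwarz these rounds add at most $\Gamma\sqrt{B/K}$. Altogether,
$$\frac1K\sum_k\mathbb E\|\nabla_k-p_k\|\le\tau+(\Gamma+56\sigma)\sqrt{B/K}.$$
By (8), $\tau\le\sigma$ and $2L\Delta\le B\tau\sigma$, this is at most $60\tau$. Now (9) gives (d). □

For convex costs no tolerance is needed, and the guarantee concerns the last controller.

**Theorem 4.2.** *Let $\Pi$ be any prior and $f\sim\Pi$. Assume (E) with $b=0$. Let each $J_h$ be convex with a minimizer $\theta_h^*$, where $\mathbb E\|\theta_f^*-\theta_0\|^2\le R^2$. Suppose that each $\mu_k$ has a minimizer and that $\theta_k$ is one. Put $e_k=\mathbb E[J_f(\theta_k)-J_f(\theta_f^*)]$.*

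*(a) If $\|\nabla J_h\|\le G$, then $e_K\le R\sqrt{(G^2+\sigma^2)/K}$.*

*(b) If $\nabla J_h$ is $L$-Lipschitz, then $e_K\le8LR^2/K^2+2\sigma R/\sqrt K$.*

*(c) If moreover $\sigma=0$, then $e_K\le LR^2/(2w_K^2)\le LR^2/K^2$. Here the positive numbers $w_k$, with partial sums $W_k$, are defined by $w_k^2=2W_k$ for $k<K$ and $w_K^2=W_K$.*

The controller $\theta_K$ uses $K-1$ experiments. For $\sigma=0$, the values $GR/\sqrt K$ and $LR^2/(2w_K^2)$ are exactly the minimax errors of deterministic first-order methods with $K-1$ queries in high dimension (Drori & Teboulle, 2016; Drori, 2017).

*Proof.* A minimizer satisfies (1) with $\tau=0$, and also (2) in the smooth case. So $e_k$ is nonincreasing, and (5) gives $\mathbb E[g_k\mid\mathcal F_k]=\mathbb E[\nabla_k\mid\mathcal F_k]=0$.

The $g_k$ are therefore orthogonal in mean square. Conditioning first on $\mathcal F_k$ and then on $\mathcal G_k$,
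$$\mathbb E\langle\nabla_k,\theta_k-\theta_f^*\rangle=\mathbb E\langle\nabla_k,\theta_0-\theta_f^*\rangle=\mathbb E\langle g_k,\theta_0-\theta_f^*\rangle.$$
For any deterministic weights $w_k\ge0$, Cauchy–Schwarz now gives
$$\sum_kw_k\,\mathbb E\langle\nabla_k,\theta_k-\theta_f^*\rangle\le R\Big(\sum_kw_k^2(v_k+\sigma^2)\Big)^{1/2}. \tag{11}$$
By convexity, the left side is at least $\sum_kw_ke_k$. Taking $w_k=1$ proves (a).

For (b), take $w_k=k$ and put $A=\sum_kke_k$. Summation by parts gives $\sum_kk^2(e_k-e_{k+1})\le2A$. By (7) and (11),
$$A^2\le4LR^2A+2\sigma^2R^2\sum_kk^2.$$
Hence $A\le4LR^2+\sigma R(K+1)\sqrt{2K/3}$. Since $A\ge e_KK(K+1)/2$, part (b) follows.

For (c), recall that a convex function with $L$-Lipschitz gradient satisfies
$$J(x)\ge J(y)+\langle\nabla J(y),x-y\rangle+\tfrac1{2L}\|\nabla J(x)-\nabla J(y)\|^2.$$
Apply this with $(x,y)=(\theta_f^*,\theta_k)$ and with $(x,y)=(\theta_k,\theta_{k+1})$. In the second case, condition on $\mathcal F_{k+1}$ and note that $\nabla_k=g_k$ is then known. We obtain
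$$e_k+\frac{v_k}{2L}\le\mathbb E\langle\nabla_k,\theta_k-\theta_f^*\rangle,\qquad e_k-e_{k+1}\ge\frac{v_k+v_{k+1}}{2L}.$$
Use these in (11), together with $\sum_kw_ke_k=W_Ke_K+\sum_{k<K}W_k(e_k-e_{k+1})$. This yields
$$W_Ke_K+\frac1{2L}\Big(\sum_{k<K}2W_kv_k+W_Kv_K\Big)\le R\Big(\sum_kw_k^2v_k\Big)^{1/2}\le\frac{LR^2}2+\frac1{2L}\sum_kw_k^2v_k.$$
The choice of weights cancels every $v_k$, leaving $w_K^2e_K\le LR^2/2$. Finally, $(w_k-1)^2=w_{k-1}^2+1$ with $w_0=0$ gives $w_k\ge k+1$ for $1\le k<K$. Hence $w_K^2\ge K^2/2$. □

With an optimizer that searches a whole ball, as in Wüthrich & Schölkopf (2018), the loop finds approximate local optima and not just stationary points. Call the following the *Gaussian setting*:

- the systems are arbitrary, with costs in $[0,1]$;
- an experiment is one rollout of $\theta+\delta$, with $\delta\sim\mathcal N(0,\epsilon^2I)$;
- $J_h(\theta)$ is the expected cost of that rollout.

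**Theorem 4.3.** *In the Gaussian setting, let $f\sim\Pi$, $0<\gamma\le1$ and $\tau=\gamma/\epsilon$. Assume (1), and that $\mu_k(\theta_k)\le\mu_k(z)+\gamma$ whenever $\|z-\theta_k\|\le\epsilon$. Then*
$$\mathbb E\Big[J_f(\theta_\kappa)-\min_{\|z-\theta_\kappa\|\le\epsilon/3}J_f(z)\Big]\le2\gamma+4\sqrt{\frac{\min\{\log|H|,\ 7d\gamma^{-1}\log(2/\gamma)\}}{K}}.$$

Thus the loop profits from a small class and needs no bound on a large one. A minimizer of $\mu_k(\cdot)+\tau\|\cdot-\theta_{k-1}\|$ meets both requirements on the optimizer.

*Proof.* Let $z$ be $\mathcal F_k$-measurable and within $\epsilon$ of $\theta_k$. Let $\omega$ be the density ratio of $\mathcal N(z,\epsilon^2I)$ to $\mathcal N(\theta_k,\epsilon^2I)$ at the executed controller. Let $y$ be the observed cost times $1-\omega$. Then
$$\mathbb E[y\mid\mathcal G_k]=J_f(\theta_k)-J_f(z),\qquad\mathbb E[y\mid\mathcal F_k]\le\gamma,\qquad\mathbb E[y^2\mid\mathcal G_k]\le e-1<2.$$
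The function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ satisfies $e^{\pm\psi(x)}\le1\pm x+x^2/2$. So for $\lambda>0$,
$$\mathbb E[e^{\psi(\lambda y)}\mid\mathcal F_k]\le e^{\lambda\gamma+\lambda^2},\qquad \mathbb E[e^{-\psi(\lambda y)}\mid\mathcal G_k]\le e^{-\lambda(J_f(\theta_k)-J_f(z))+\lambda^2}.$$

Take $n$ predictable sequences $z_k^1,\dots,z_k^n$ of such points. On each block, the two inequalities give two exponential supermartingales for each sequence. If $\mathbb Ee^{X_i}\le1$ for $i\le n$, then $\mathbb E\max_iX_i\le\log n$. Apply this to both families, conditionally on the start of the block, and add the results. The terms $\psi(\lambda y)$ cancel, and summing over blocks gives
$$\frac1K\,\mathbb E\sum_{\text{blocks }I}\ \max_{i\le n}\sum_{k\in I}\big(J_f(\theta_k)-J_f(z_k^i)\big)\le\gamma+2\lambda+\frac{2B\log n}{\lambda K}.$$
Optimizing over $\lambda$ gives the bound $\gamma+4\sqrt{B\log n/K}$.

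For finite $H$, treat all rounds as one block, so that $B$ is replaced by $1$. Let $z_k^h$ minimize $J_h$ within $\epsilon/3$ of $\theta_k$. The choice $h=f$ gives the first bound.

In general, take $r=\epsilon/3$, so that $B\le7/\gamma$. Let the $z^i$ form a $2\gamma\epsilon$-net of the ball of radius $2\epsilon/3$ about the anchor, with $n\le(2/\gamma)^d$. This ball contains the $\epsilon/3$-ball about each controller of the block, and it lies within $\epsilon$ of each of them. Since $J_f$ is $1/(2\epsilon)$-Lipschitz, passing to the net loses at most $\gamma$. □

Because the bounds hold for all priors, the assumption $f\sim\Pi$ can be removed.

**Theorem 4.4.** *Let $H$ be finite, and fix $K$ and the optimizer. Suppose the hypotheses of one of Theorems 4.1–4.3 hold for every prior on $H$, with the same constants. For every $\alpha>0$ there is a distribution over finitely many priors with the following property. Algorithm 1, started with a prior drawn from this distribution, satisfies that theorem's bound, increased by $\alpha$, for every fixed $f\in H$.*

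*In Theorem 4.3, the true system may also lie outside $H$. If some $h\in H$ has $\sup_\theta\mathrm{TV}(P_{f,\theta},P_{h,\theta})\le\eta$, the bound increases by a further $(K+2)\eta$.*

*Proof.* Let $c$ be the bound in question. For a prior $\Pi$ of full support, let $x(\Pi)\in[0,\infty)^H$ list the expected errors of Algorithm 1 on the individual systems. We know that $\langle\Pi,x(\Pi)\rangle\le c$.

Suppose that no convex combination of these vectors has all coordinates below $c+\alpha$. Separating their convex hull from that open orthant gives a probability vector $p$ with $\langle p,x(\Pi)\rangle\ge c+\alpha$ for all such $\Pi$. Taking $\Pi=(1-s)p+s\cdot\mathrm{uniform}$ gives $c\ge(1-s)(c+\alpha)$, which is false for small $s$.

For the last claim, let the algorithm ignore any data that have zero likelihood. Its runs on $f$ and on $h$ can be coupled to agree with probability at least $1-K\eta$. The error in Theorem 4.3 lies in $[0,1]$. It changes by at most $2\eta$ between the two systems, because $|J_f-J_h|\le\eta$. □

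In the Gaussian setting, any totally bounded family of systems is therefore covered by taking $H$ to be a fine net. The size of the net costs no experiments.

We now return to rollouts. Parts (i) and (ii) below concern the deterministic systems of Wüthrich & Schölkopf (2018), with states in $\mathbb R^N$, controls in $\mathbb R^M$ and horizon $T$. Write $F_h(\theta)=\mathrm{cost}(\mathrm{rollout}(h,\theta))\ge0$.

**Corollary 4.5.** *Let $f\sim\Pi$, and let the optimizer be as in Theorem 4.1.*

*(i) Suppose the dynamics in $H$, the policy $(x,\theta)\mapsto\pi_\theta(x,t)$ and the cost have derivatives of orders one to three bounded by a common constant. Let $J_h=F_h$. Let an experiment run $\theta$ and $N+M$ Gaussian perturbations of it, of sufficiently small size $\epsilon$. Then $O((N+M)\tau^{-7/4})$ rollouts give $\mathbb E\|\nabla F_f(\bar\theta)\|\le6\tau$. The implied constant depends only on $\Delta,L,\rho$.*

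*(ii) Suppose each $F_h$ is $G$-Lipschitz, and let $J_h$ be its average over $\epsilon$-balls. Let an experiment run $\theta\pm\delta$, with $\delta$ uniform on the sphere of radius $\epsilon$. With $r=\epsilon$, a total of $O(1+dG^2B/\tau^2)$ rollouts gives $\mathbb E\|\nabla J_f(\bar\theta)\|_{2\epsilon}\le2\tau$.*

*(iii) In the Gaussian setting, with $\tau=\gamma/\epsilon$ and $0<\gamma\le1$, a total of $O(d/\gamma^3)$ rollouts gives $\epsilon\,\mathbb E\|\nabla J_f(\theta_\kappa)\|=O(\gamma)$.*

Part (i) uses the observed states to replace the number $d$ of controller parameters by $N+M$. Part (ii) matches the derivative-free bound of Kornowski & Shamir (2024).

*Proof.* (i) The chain rule gives uniform constants $G,L,\rho$. We show that (E) holds with $b=\sigma=\tau$ for small $\epsilon$; Theorem 4.1(c) then applies.

Put $n=N+M$, and let the perturbations be the columns of $\epsilon Z$, where $Z$ is a standard Gaussian $d\times n$ matrix. Let $S_t$ be the Jacobian of $(x_t,u_t)$ with respect to $\theta$. Let $A_t$ be the Jacobian of the dynamics at $(x_t,u_t)$. Let $X_t$ and $Y_t$ be the matrices of observed difference quotients of $(x_t,u_t)$ and of $x_{t+1}$. Taylor's theorem gives
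$$X_t=S_tZ+O(\epsilon),\qquad Y_t=A_tX_t+O(\epsilon).$$
Here and below, the constants may grow with $\|Z\|$ but are uniform in $h$ and $\theta$.

Let $\hat A_t$ minimize $\|Y_t-AX_t\|_F^2+\epsilon^2\|A\|_F^2$. Comparison with $A=A_t$ gives $\hat A_t=O(1)$ and $(\hat A_t-A_t)S_tZ=O(\epsilon)$.

Choose $V$ with $\min(n,d)$ orthonormal columns whose span contains the rows of $S_t$. Then $V^\top Z$ is standard Gaussian and has full row rank almost surely. Its least singular value $s_t$ has a law that does not depend on $h$ or $\theta$. Since $S_t=S_tVV^\top$, we get $(\hat A_t-A_t)S_t=O(\epsilon/s_t)$.

Compute $\hat S_t$ by the chain rule along the unperturbed trajectory, with $\hat A_t$ in place of $A_t$. The state part of $\hat S_{t+1}-S_{t+1}$ equals
$$\hat A_t(\hat S_t-S_t)+(\hat A_t-A_t)S_t,$$
and the control part is this matrix multiplied by the known policy Jacobian. By induction, the resulting gradient estimate has error $O(\epsilon/\min_ts_t)$. This tends to zero in probability, uniformly in $h$ and $\theta$. After projection onto the ball of radius $G$, it tends to zero uniformly in mean square.

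(ii) The estimate $g=\frac d{2\epsilon^2}\big(F_h(\theta+\delta)-F_h(\theta-\delta)\big)\delta$ is unbiased for $\nabla J_h(\theta)$, by the divergence theorem. The difference in parentheses is odd in $\delta$ and $2G$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb E\|g\|^2\le d^2G^2/(d-1)\le2dG^2$; see also Shamir (2017). The case $d=1$ is immediate. Apply Theorem 4.1(a).

(iii) Let $\omega(\theta')$ be the density ratio of $\mathcal N(\theta',\epsilon^2I)$ to $\mathcal N(\theta,\epsilon^2I)$ at the executed controller $z$. Let $g(\theta')$ be the observed cost times $\nabla\omega(\theta')$, which is unbiased. With $\chi=(z-\theta')/\epsilon$,
$$\nabla\omega=\omega\chi/\epsilon,\qquad\nabla^2\omega=\omega(\chi\chi^\top-I)/\epsilon^2.$$
For $\|\theta'-\theta\|\le\epsilon$ we have $\mathbb E\omega^2\le e$. Under the law weighted by $\omega^2$, the vector $\chi$ is Gaussian with identity covariance and mean of norm at most one.

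Hence $\mathbb E\|\nabla\omega\|^2=O(d/\epsilon^2)$, and $\mathbb E\|(\nabla^2\omega)v\|^2=O(d/\epsilon^4)$ for unit vectors $v$. Integrating along segments gives (E′) with $\sigma=c\sqrt d/\epsilon$ and $L=c\sqrt d/\epsilon^2$, for a numerical constant $c\ge1$. Apply Theorem 4.1(d). □

Two examples show why the components are designed this way.

**Example 4.6 (planning on one hypothesis).** Take $e^{\Omega(d)}$ unit vectors $q_h$ with pairwise inner products at most $1/2$. Consider one-step systems whose final state, and cost, is
$$F_h(\theta)=\max\Big\{\|\theta-q_h\|,\ 8\max_{j\ne h}\langle q_j,\theta\rangle-4\Big\}.$$
Each $F_h$ is convex and 8-Lipschitz, with unique minimizer $q_h$. Within distance $1/10$ of $q_j$, all systems $h\ne j$ return the same value $8\langle q_j,\theta\rangle-4$.

A loop that executes the optimum of one hypothesis, with perturbations of size at most $1/10$, therefore learns only whether its guess was right. Under the uniform prior, it needs $e^{\Omega(d)}$ rounds. By Theorem 4.2(a), Algorithm 1 with the experiment of Corollary 4.5(ii) has expected excess cost $O(\sqrt{d/K}+\epsilon)$.

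**Example 4.7 (moving without improvement).** Let $\varphi$ be a smooth odd function supported in $(-1/2,1/2)$, with $|\varphi|\le1$ and slope $1$ on $[-1/4,1/4]$. Let
$$J_h(\theta)=1+\sum_{i=1}^Kh_i\,\varphi(\theta-i),$$
with independent uniform signs $h_i$. Experiments return the exact value and derivative.

Starting from $\theta_0=0$, the choice $\theta_k=k$ is a local optimum of $\mu_k$ and does not increase $\mu_k$. Yet the true slope is $\pm1$ near every $\theta_k$, however large $K$ is. So in Theorem 4.1(a), the first condition in (1) cannot be weakened to $\mu(\theta')\le\mu(\theta)$.

## 5. Discussion

The design question of Wüthrich & Schölkopf (2018) has a short answer under our assumptions: average the cost over the posterior, start the optimizer at the previous controller, and stop it when the slope is small. The loop is then as fast as optimal gradient methods in each regime of the table, and a richer model class does not weaken these guarantees.

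The results have limits.

- We assume exact posterior averages and do not bound computation.
- Theorem 4.4 is an existence result. It does not protect an arbitrary wrong prior.
- Optimality refers to the oracle models. A particular control problem may allow faster rates, and its constants $L$ and $\rho$ may grow exponentially with the horizon.
- In the nonconvex case the guarantee is for a random iterate or block average. For the last controller, (3) only shows that its expected cost is no larger than that of any earlier one.

Two questions remain open. One is whether the loop also attains the rate $\tau^{-5/3}$ available under third-order smoothness. The other is how accurately a trained ensemble must approximate the posterior for (3) and (5) to survive.
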